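# One Witness Region Determines the Domain of a Reflected Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian particle is reflected inside an unknown bounded Lipschitz domain of $\mathbb R^d$. Once per unit of time an observer learns a single bit: whether the particle has visited a fixed, arbitrarily small witness region in the interior. We prove that this binary sequence almost surely determines the entire domain, up to the symmetries of the witness. This holds in every dimension if the witness is a cube, and for $d\le4$ if it is a ball. A ball also determines generic smooth domains in every dimension, but for $d\ge16$ it can fail to determine even the homotopy type. Under reach and diameter bounds, the uniqueness theorems yield recovery of the homeomorphism type with exponentially small risk. The analytic core is a propagation theorem, which carries a hidden symmetry of the wave equation from the witness to the whole reflecting boundary.

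## 1. Introduction

### 1.1. Inference from the visits to a single region

Let $X$ be reflected Brownian motion in an unknown compact domain $M\subset\mathbb R^d$. Guillaume [1] studies the recovery of the homology of $M$ from one trajectory of $X$. His estimator is an offset of the trace, and it is correct once the path has visited every ball of a fine net of $M$. From a bounded family of *witness regions* he obtains a one-sided conclusion, namely that prescribed classes are present. He asks whether a family smaller than a net can certify the homology exactly.

In that approach the observer sees every position of the particle, and all that matters about a witness is that it has been visited. We discard the positions and keep the timing of the visits to one witness $A$. Fix $h>0$ and define the *record*

$$Y_n=\mathbf 1\{X_t\in A\text{ for some }t\in[(n-1)h,nh]\},\qquad n\ge1 .$$

The record does not say where the particle entered $A$, or anything about where it went between visits. We show that it nevertheless determines the homology of $M$, and indeed $M$ itself.

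### 1.2. Why timing carries the geometry

The probability of a binary word is a matrix element of a product of two operators, the Neumann semigroup and the semigroup killed on $A$. Two domains whose records have the same law are therefore joined by an operator intertwining both semigroups. This operator need not be invertible or positive, and it need not come from a map of points.

Near the witness, however, it acts on the angular variable alone, so it extends to all of $\mathbb R^d$. The support of the extension links the points of one copy of $\mathbb R^d$ to those of another. A wall always returns an echo and empty space does not, so walls can only be linked to walls. Both domains are thus unions of leaves of one equidistant decomposition of space, and it remains to understand these leaves.

### 1.3. Main results

**1. A cube determines every domain.** In every dimension, two Lipschitz domains have records with the same law if and only if they differ by a symmetry of the cubical witness (Theorem 6.1).

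**2. A ball determines every domain for $d\le4$.** The conclusion is now equality up to an orthogonal map (Theorem 6.2). In every dimension it holds under an explicit condition at one boundary point of one of the domains (Theorem 6.3).

**3. A ball can fail for $d\ge16$.** There are smooth domains that are not homotopy equivalent and whose records have the same law (Theorem 7.1).

**4. Finite observation.** In cases 1 and 2, with $d\le4$ for the ball, $O(\log(1/\delta))$ bits recover the homeomorphism type with probability $1-\delta$, uniformly under reach and diameter bounds (Corollary 8.1).

For the ball, uniqueness among all domains remains open when $5\le d\le15$. The constants in item 4 come from compactness and are not explicit. Our estimator is not an offset of the trace, so we do not settle the certificate question of [1] in its literal form.

### 1.4. Related work

Set estimation from a fully observed reflected trajectory is studied in [2], and homological recovery in [1]. The closest observation model is that of Benjamini, Kozma, Lovász, Romik and Tardos [3]. They extract spectral information from the returns of a random walk to one vertex, and such returns do not determine the graph. In the continuum, a planar domain is determined neither by its spectrum [4] nor by its Dirichlet spectral data at one point [5]. Kratz and Langford [6] use exit times for the complementary task of locating a point in a known domain.

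Measurements that resolve position inside an open set are known to determine a manifold; see Helin, Lassas, Oksanen and Saksala [7]. Belishev [8] recovers generic manifolds from a unitary copy of the minimal Laplacian. The use of waves to recognize subspaces $L^2(E)$, and to enlarge $E$, comes from his boundary control method. Arendt [9] proves congruence when Laplacians are intertwined by an order isomorphism, and [10] analyses the intertwiners of isospectral drums. The record supplies no spatial resolution, no unitary copy and no order isomorphism.

Several other ideas are borrowed. Lemma 3.1 is a Hilbert space form of the realization argument for functions of Markov chains [11]. Equidistant decompositions are the fibres of submetries [12]. Lemma 5.1 is an Egorov-type statement, Lemma 5.4 is a low-regularity version of a dichotomy of Gromoll and Grove [13], and Lemma 5.5 reads curvature from focal points as in [14]. Section 7 uses the Clifford foliations of [15, 16] and the averaging idea of [17].

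### 1.5. Organization

Section 2 fixes notation. Section 3 constructs the intertwiner and its links, and Section 4 proves the propagation theorem. Section 5 studies the leaves, and Section 6 deduces the uniqueness theorems. Section 7 gives the counterexample, and Section 8 treats finite records.

## 2. Setting, assumptions, and notation

Fix $d\ge2$ and $\varepsilon,h>0$. The witness $A$ is either $\overline B(0,\varepsilon)$ or $[-\varepsilon,\varepsilon]^d$.

**Definition 2.1 (Admissible domain).** An admissible domain is the closure $M$ of a bounded connected open set $M^\circ\supset A$ which, near each boundary point, is the region above a Lipschitz graph in suitable orthonormal coordinates.

**The record.** The process $X$ has generator $\frac12\Delta_N$, where $\Delta_N$ is the Neumann Laplacian. It is reversible for normalized Lebesgue measure $\mu$ and has a continuous positive transition density [18]. For a binary word $w$ of length $n$, put

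$$\Pi_M(w)=\mathbb P_\mu\big((Y_1,\dots,Y_n)=w\big).$$

By the ergodic theorem, $\Pi_M(w)$ is almost surely the limiting frequency of $w$ in the record, from any starting point. So one infinite record determines $\Pi_M$.

Let $P=e^{h\Delta_N/2}$ and $KF(x)=\mathbb E_x[F(X_h);Y_1=0]$. The operator $K$ is self-adjoint and vanishes on $L^2(A)$. On $L^2(M\setminus A)$ it is the exponential of a self-adjoint operator [19, Section 4.4]. Hence $\ker K=L^2(A)$. With $K_0=K$, $K_1=P-K$ and $K_w=K_{w_1}\cdots K_{w_n}$, the Markov property gives

$$\Pi_M(w)=\langle 1,K_w1\rangle_{L^2(\mu)} .\tag{2.1}$$

**Waves.** Write $C_N(t)=\cos(t\sqrt{-\Delta_N})$ on $L^2(M)$ and $C(t)=\cos(t\sqrt{-\Delta})$ on $L^2(\mathbb R^d)$. Functions on $M$ are extended by zero. We use two classical facts.

**(W1) Finite speed.** Both operators enlarge supports by at most $|t|$. They agree on functions supported at distance greater than $|t|$ from $\partial M$.

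**(W2) Holmgren–John uniqueness.** Let $O\subset D\subset\mathbb R^d$ be open. A distributional solution of the wave equation on $(-a,a)\times D$ that vanishes on $(-a,a)\times O$ also vanishes where $|t|+d_D(x,O)<a$. Here $d_D$ is the path distance in $D$. This is [20, Theorem 8.6.8], applied along polygonal paths.

**Regularization.** For bounded Lipschitz $g$ on $\mathbb R^d$, set

$$g_\lambda(x)=\sup_z\inf_y\Big\{g(y)+\frac{|y-z|^2}{2\lambda}-\frac{|x-z|^2}{\lambda}\Big\}.\tag{2.2}$$

By Lasry and Lions [21], $\nabla g_\lambda$ is $(2/\lambda)$-Lipschitz and $g_\lambda\to g$ uniformly as $\lambda\downarrow0$. Moreover,

$$\nabla g_\lambda(x)\to\nabla g(x)\quad\text{if $g$ is differentiable at $x$.}\tag{2.3}$$

Indeed, the extrema in (2.2) are attained within distance $O(\lambda)$. So $\lambda^{-1}(g_\lambda(x+\lambda y)-g(x))$ converges locally uniformly in $y$ to $\nabla g(x)\cdot y$ plus a constant. These functions have $2$-Lipschitz gradients, and therefore the gradients converge too.

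**Two domains.** Throughout Sections 3–5, $M_1,M_2$ are admissible and $\Pi_{M_1}=\Pi_{M_2}$. We place them in separate copies $E_1,E_2$ of $\mathbb R^d$ and write

$$\mathbf E=E_1\sqcup E_2,\qquad \mathbf M=M_1\sqcup M_2 .$$

Distances and differential operators are taken within each copy. Sets such as $A$, and functions such as $|x|$, are understood on both copies. Unless stated otherwise, $L^2$ refers to Lebesgue measure.

## 3. Intertwining operators and linked points

### 3.1. The intertwiner and its extension

**Lemma 3.1 (Intertwiner).** *There is a bounded self-adjoint operator $V$ on $L^2(\mathbf M)$ that maps each $L^2(M_i)$ into the other, sends $1_{M_1}$ to $1_{M_2}$, and commutes with $1_A$ and with every bounded function of $\Delta_N$.*

*Proof.* By (2.1), $\langle K_w1,K_{w'}1\rangle_{L^2(\mu)}=\Pi_M(\bar ww')$, where $\bar w$ is the reversed word. So the vectors $K_w1$ have the same Gram matrix in both domains, and matching them defines a bounded map $U$ between their closed spans. Extend $U$ by zero on the orthogonal complement.

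The spans reduce the self-adjoint operators $K_0$ and $K_1$. Hence $U$ intertwines $P$ and $K$, and $V=U+U^*$ commutes with both. The spectral theorem finishes the proof, since $1_A$ is the projection onto $\ker K$. ∎

The next lemma will be used twice.

**Lemma 3.2 (Separation of variables).** *Let an open set $W\subset\mathbf E$ be smoothly parametrized by $B\times\Sigma$, where $B\subset\mathbb R^k$ is bounded, open and connected and $\Sigma$ is a closed manifold. Let the volume element be $J\,db\,d\sigma$, and suppose that*

$$J^{1/2}\Delta J^{-1/2}=\Delta_b+Q_b ,$$

*where $Q_b$ is a smooth family of differential operators on $\Sigma$. Let $S$ be a bounded operator on $L^2(W)$ that commutes with bounded functions of $b$, maps $C_c^\infty(W)$ into $C^\infty(W)$, and commutes with $\Delta$ on $C_c^\infty(W)$. Then $J^{1/2}SJ^{-1/2}=I\otimes v$, where $v$ is bounded on $L^2(\Sigma)$, preserves $C^\infty(\Sigma)$, and commutes there with every $Q_b$.*

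*Proof.* Put $S'=J^{1/2}SJ^{-1/2}$. It preserves $C_c^\infty(B\times\Sigma)$ and commutes there with $[\Delta_b+Q_b,b_j]=2\partial_{b_j}$.

Let $e\in C^\infty(\Sigma)$, and let $\chi\in C_c^\infty(B)$ equal $1$ on an open set $B'$. Over $B'$, the function $S'(\chi\otimes e)$ does not depend on the choice of $\chi$, and its $b$-derivatives vanish. As $B$ is connected, this defines $ve\in C^\infty(\Sigma)$ with $S'(\varphi\otimes e)=\varphi\otimes ve$ for all $\varphi\in C_c^\infty(B)$. In particular $\|v\|\le\|S\|$. Finally, $I\otimes v$ commutes with $\Delta_b$ and with $\Delta_b+Q_b$, hence with $Q_b$. ∎

**Proposition 3.3 (Extension to free space).** *The operator $V$ commutes with $1_{\{|x|<\varepsilon\}}$. Its restriction to $L^2(\{|x|<\varepsilon\})$ extends to a nonzero bounded self-adjoint operator $\hat V$ on $L^2(\mathbf E)$. This extension maps each $L^2(E_i)$ into the other, and commutes with dilations and with bounded functions of $|x|$ and of $\Delta$.*

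*Proof.* For $0<a<\varepsilon$, (W1) and (W2) give

$$\{F:\ C_N(t)F\in L^2(A)\text{ for }|t|<a\}=L^2\big((1-a/\varepsilon)A\big).$$

The left side is invariant under the self-adjoint operator $V$. Hence $V$ commutes with $1_{sA}$ for $0<s\le1$.

Similarly, for small $s$, the wave $C_N(t)F$ vanishes on $sA$ for $|t|<a$ exactly when $F$ vanishes on the $a$-neighbourhood of $sA$. So $V$ commutes with the indicator of that neighbourhood. Letting $s\downarrow0$, it commutes with $1_{\{|x|<a\}}$ for all $a\le\varepsilon$.

By elliptic regularity, $V$ maps test functions to functions smooth in $\mathbf M^\circ$. Apply Lemma 3.2 in polar coordinates on $\{0<|x|<\varepsilon\}$. Here $\Sigma$ is two copies of the unit sphere and

$$Q_r=r^{-2}\Big(\Delta_\Sigma-\frac{(d-1)(d-3)}4\Big).$$

We obtain $V=I\otimes v$, where $v$ preserves the degree of spherical harmonics. Also $v\ne0$, because $V1_{M_1}=1_{M_2}$.

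Define $\hat V=I\otimes v$ for all radii. On the component of degree $\ell$, the Fourier transform acts by a radial transform depending only on $\ell$. So $\hat V$ commutes with the Fourier transform, and therefore with functions of $\Delta$. ∎

### 3.2. Links and leaves

**Definition 3.4 (Links).** Points $x,y\in\mathbf E$ are *linked* if $1_O\hat V1_{O'}\ne0$ for all neighbourhoods $O$ of $x$ and $O'$ of $y$. A set or function is *invariant* if it does not distinguish linked points.

This relation is closed, symmetric and nonempty. Linked points lie in different copies and have equal norms. If no point of an open set $O$ is linked to a point of an open set $O'$, then $1_O\hat V1_{O'}=0$. To see this, cut compact subsets of $O$ and $O'$ into sufficiently small pieces.

**Lemma 3.5 (Lifting).**

1. *If $x$ is linked to $y$, and $x'$ is in the same copy as $x$, then $x'$ is linked to some $y'$ with $|y'-y|\le|x'-x|$.*
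2. *The distance to a nonempty invariant set is invariant. In particular, closures of invariant sets are invariant.*
3. *A bounded continuous function is invariant if and only if multiplication by it commutes with $\hat V$.*
4. *If $O$ is bounded, open and invariant, then $\hat V$ commutes with $1_O$ and preserves $C_c^\infty(O)$.*

*Proof.* (1) Let $r=|x'-x|>0$, and suppose that $x'$ is linked to no point of $\overline B(y,r)$. Then $1_{B(x',\eta)}\hat V1_{B(y,r+\eta)}=0$ for some $\eta>0$. For $F\in L^2(B(y,\eta))$ and $|t|<r$, the wave $C(t)\hat VF=\hat VC(t)F$ therefore vanishes on $B(x',\eta)$. By (W2), $\hat VF=0$ on $B(x',r+\eta)\supset B(x,\eta)$. This contradicts the link between $x$ and $y$.

(2) By (1), every point has a link, so the set meets both copies. Apply (1) with $x'$ in the set, and then exchange $x$ and $y$.

(3) We may assume that $f$ is real. If it commutes with $\hat V$, then $1_{\{f<a\}}\hat V1_{\{f>a\}}=0$ for every $a$, so $f$ is invariant. Conversely, invariance gives the same identities. Hence $1_{\{f<a\}}$ commutes with $\hat V$ whenever $\{f=a\}$ is null. This excludes only countably many $a$, so $f$ commutes with $\hat V$.

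(4) By (2) and (3), $\hat V$ commutes with the indicator of $\{\operatorname{dist}(\cdot,O^c)>\eta\}$ for every $\eta\ge0$. It also preserves all Sobolev spaces. ∎

A *leaf* is a maximal set on which every continuous invariant function is constant. Leaves are compact and invariant, and each meets both copies. By (2), the distance to one leaf is constant on every other leaf.

## 4. Propagation from the witness to the reflecting boundary

So far $V$ and $\hat V$ are known to agree only near the witness. Let $\Omega$ be the union of all open invariant sets $O\subset\mathbf M^\circ$ such that

$$1_OVF=\hat V(1_OF)\qquad\text{for all }F\in L^2(\mathbf M).\tag{4.1}$$

Then $\Omega$ satisfies (4.1) and contains $\{|x|<\varepsilon\}$. It is a union of leaves, because $\operatorname{dist}(\cdot,\Omega^c)$ is invariant. Taking adjoints in (4.1) shows that $V=\hat V$ on $L^2(\Omega)$.

**Lemma 4.1 (Continuation in tubes).** *Let $L\subset\Omega$ be a leaf and $R=\operatorname{dist}(L,\partial\mathbf M)$. Then $O=\{\operatorname{dist}(\cdot,L)<R\}$ is contained in $\Omega$.*

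*Proof.* The set $O$ is open and invariant. Let $F$ be a Neumann eigenfunction, with $(\Delta+\lambda)F=0$. Then $VF$ solves the same equation. For $\varphi\in C_c^\infty(O)$, Lemma 3.5(4) gives

$$\langle\hat V(1_OF),(\Delta+\lambda)\varphi\rangle=\langle F,(\Delta+\lambda)\hat V\varphi\rangle=0 .$$

Thus both sides of (4.1) are real-analytic in $O$. They agree near $L$, and $O$ is a union of balls centred on $L$, so they agree on $O$. Since eigenfunctions span a dense subspace, (4.1) follows. ∎

**Lemma 4.2 (Every wall echoes).** *Let $M$ be admissible, $q\in\partial M$ and $a>0$. There is $\eta\in(0,a)$ with the following property. Suppose that $G\in C_c^\infty(M^\circ)$ and that $C_N(t)G=C(t)G$, for $|t|<a$, on a fixed nonempty open subset of $M^\circ\cap B(q,\eta)$. Then $G=0$ on $B(q,\eta)$.*

*Proof.* Since the boundary is Lipschitz, there is $r\le a/2$ such that any two points of $M^\circ\cap B(q,r)$ are at path distance less than $a/2$ in $M^\circ$. Put $\eta=r/2$.

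By (W2), the two waves agree on all of $M^\circ\cap B(q,r)$ for $|t|<r$. So, for these times, the smooth free wave $w(t)=C(t)G$ has zero normal derivative almost everywhere on $\partial M\cap B(q,r)$.

Now look at $w$ from outside. Let $\chi\ge0$ be smooth, nonincreasing and supported in $(-\infty,r)$. For $0\le t<r$ set

$$e(t)=\int_{\mathbb R^d\setminus M}\chi(|x-q|+t)\,\big(|\partial_tw|^2+|\nabla w|^2\big)\,dx .$$

The divergence theorem gives $e'\le0$, since the flux through $\partial M$ vanishes. Also $e(0)=0$. As $w$ is even in $t$, it follows that $w=0$ on $B(q,\eta)\setminus M$ for $|t|<\eta$. This open set accumulates at $q$, so (W2) in $\mathbb R^d$ gives $G=0$ on $B(q,\eta)$. ∎

**Theorem 4.3 (Propagation).** *We have $\Omega=\mathbf M^\circ$. In particular, $\mathbf M^\circ$ and $\mathbf M$ are invariant, and $V$ is the restriction of $\hat V$ to $L^2(\mathbf M)$.*

*Proof.* We first show that $Z=\overline\Omega\cap\partial\mathbf M$ is invariant. Let $q\in Z$ be linked to $q'$. Then $q'\in\overline\Omega\subset\mathbf M$. Suppose that $B(q',3a)\subset\mathbf M^\circ$ for some $a>0$, and take $\eta$ from Lemma 4.2.

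Choose $x\in\Omega\cap B(q,\eta)$. By lifting, $x$ is linked to a point of $\Omega\cap B(q',\eta)$. Hence there is $F\in C_c^\infty(\Omega\cap B(q',\eta))$ such that

$$G=\hat VF=VF\in C_c^\infty(\Omega)$$

does not vanish identically on $B(q,\eta)$. For $|t|<a$ we have $C_N(t)F=C(t)F$ by (W1). Therefore

$$1_\Omega C_N(t)G=1_\Omega VC_N(t)F=\hat V\big(1_\Omega C(t)F\big)=1_\Omega C(t)G .$$

This contradicts Lemma 4.2, so $q'\in Z$.

Now let $x\in\Omega$ lie on the leaf $L$, and put $R=\operatorname{dist}(L,\partial\mathbf M)$. By Lemma 4.1, a boundary point realizing this distance belongs to $Z$. Since $\operatorname{dist}(\cdot,Z)$ is constant on $L$, it equals $R$ at $x$. Thus $\operatorname{dist}(x,\partial\mathbf M)=R$, and Lemma 4.1 gives

$$B\big(x,\operatorname{dist}(x,\partial\mathbf M)\big)\subset\Omega .$$

So $\Omega$ is relatively closed in $\mathbf M^\circ$. It is also open and meets both components. ∎

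## 5. Geometry of the leaves

### 5.1. Regular leaves

Let $\mathcal F$ be the algebra of real invariant functions with locally Lipschitz gradient. It contains $|x|^2$. By lifting, both the infimum and the supremum in (2.2) preserve invariance. Regularizing $\min(1,\operatorname{dist}(\cdot,L))$ therefore shows that $\mathcal F$ separates leaves.

**Lemma 5.1 (Transport).** *If $f\in\mathcal F$ and $g$ is continuous and invariant, then $x\mapsto g(x+\nabla f(x))$ is invariant. Consequently $\nabla f\cdot\nabla g$ is invariant for $f,g\in\mathcal F$.*

*Proof.* Linked points have equal norms, so radial cutoffs reduce us to compactly supported $f$ and $g$. The unitary operator $U_s=e^{is\Delta}e^{if/(2s)}$ commutes with $\hat V$. On each copy, for $\xi\in\mathbb R^d$,

$$\big(U_s^*e^{i\xi\cdot x}U_sF\big)(x)=e^{is|\xi|^2+i\xi\cdot x}\;e^{i(f(x+2s\xi)-f(x))/(2s)}\,F(x+2s\xi).$$

As $s\downarrow0$, this converges in $L^2$ to $e^{i\xi\cdot(x+\nabla f(x))}F(x)$.

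By Fourier inversion, $U_s^*\varphi U_s$ converges strongly to multiplication by $\varphi(x+\nabla f(x))$ for every $\varphi\in C_c^\infty(\mathbf E)$. Uniform approximation extends this to $\varphi=g$. In that case the limit commutes with $\hat V$, and Lemma 3.5(3) applies. For the last assertion, replace $f$ by $tf$ and differentiate at $t=0$. ∎

The *rank* at $x$ is the dimension of $\{\nabla f(x):f\in\mathcal F\}$. It is lower semicontinuous. By Lemma 5.1, applied to Gram matrices, it is constant on leaves. Let $k$ be its maximum and put $p=d-k$. Points and leaves of rank $k$ are called *regular*.

**Proposition 5.2 (Structure of regular leaves).** *The regular points form a dense open set. A regular leaf $L$ is a closed $C^{1,1}$ submanifold of dimension $p$, with a Lipschitz orthonormal normal frame $\nu_1,\dots,\nu_k$. The frame can be chosen so that*

$$\Phi(c,b)=c+\sum_ib_i\nu_i(c),\qquad c\in L,\ b\in\mathbb R^k,$$

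*has the following properties.*

1. *For continuous invariant $g$, the value $\bar g(b)=g(\Phi(c,b))$ does not depend on $c$.*
2. *For each component $\Sigma$ of $L$, the set $\Phi(\Sigma\times\mathbb R^k)$ is the entire copy containing $\Sigma$.*
3. *There is $b_0$ with $\Phi(c,b_0)=0$ for all $c$. Thus $|\Phi(c,b)|=|b-b_0|$.*
4. *For a small ball $B$ about $0$, $\Phi$ maps $L\times B$ homeomorphically onto an open invariant set $W$. On $W$ the coordinates $b_i$ are invariant and have locally Lipschitz gradients.*

*Proof.* The points near which the rank is constant are dense. Let $L$ be the leaf of such a point, and $k'$ its rank. By equidistance of the leaves, the rank equals $k'$ near all of $L$.

Choose $f=(f_1,\dots,f_{k'})$ in $\mathcal F$ whose gradients are orthonormal at one point of $L$, hence at all of them. Near $L$, the map $f$ is a submersion, and every member of $\mathcal F$ is locally constant on its fibres. Since $\mathcal F$ separates leaves, the compact set $L$ is open in a fibre. So it is a closed $C^{1,1}$ submanifold, and we take $\nu_i=\nabla f_i$.

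Lemma 5.1 gives (1). For (2), join a given point to a nearest point of $\Sigma$. These two properties show that a map with components in $\mathcal F$ has the same image as a $C^1$ map on $\mathbb R^{k'}$. A $C^1$ image of $\mathbb R^{k'}$ in $\mathbb R^{k'+1}$ is null, so the rank never exceeds $k'$. Hence $k'=k$, and the regular points are exactly those near which the rank is constant.

For (3), the vector $c=\nabla(|x|^2/2)(c)$ is a combination of the $\nu_i(c)$, and its coefficients are constant by Lemma 5.1.

For (4), a closed $C^{1,1}$ submanifold has a tubular neighbourhood $W=\{\operatorname{dist}(\cdot,L)<\eta\}$, which is invariant. Since $D\bar f(0)=I$, we have $b=\bar f^{-1}\circ f$ on $W$ when $\eta$ is small. ∎

Call $L$ *matched* if some Euclidean isometry $\phi:E_1\to E_2$ carries a component of $L$ onto a component of $L$ and carries each $\nu_i$ to $\nu_i$.

**Lemma 5.3 (Congruence criterion).** *If a regular leaf is matched by $\phi$, then $g\circ\phi=g$ on $E_1$ for every continuous invariant $g$. In particular $\phi$ is orthogonal and $\phi(M_1)=M_2$. If $p=0$, every regular leaf is matched.*

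*Proof.* On the matched component, $\phi(\Phi(c,b))=\Phi(\phi(c),b)$. Apply parts (1) and (2) of Proposition 5.2. Then take $g=|x|$ and $g=\operatorname{dist}(\cdot,\mathbf M)$, the latter being invariant by Theorem 4.3. If $p=0$, the components are points with orthonormal frames, and any two of these are congruent. ∎

### 5.2. Leaves of dimension one and two

Call a regular leaf *flat* if the derivatives of the $\nu_i$ are almost everywhere tangent to it. If $k=2$ and $p\ge1$, this is automatic. Indeed, by Proposition 5.2(3) we may rotate the frame so that $\nu_1=c/|c|$. The derivative of $\nu_1$ is then tangent, and orthonormality gives the same for $\nu_2$.

**Lemma 5.4 (Twisted curves).** *If $p=1$, a regular leaf that is not flat is matched.*

*Proof.* Parametrize the components by arclength, with unit tangent $\tau$. Wherever the frame is differentiable,

$$\tau'=\sum_i\theta_i\nu_i,\qquad \nu_i'=-\theta_i\tau+\sum_ja_{ji}\nu_j,\tag{5.1}$$

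with $\theta\in\mathbb R^k$ and $a$ antisymmetric. For $\xi\in\mathbb R^k$ and small $b$, the function $\xi\cdot b$ on $W$ has gradient

$$\sum_i\xi_i\nu_i-\frac{\xi\cdot ab}{1-\theta\cdot b}\,\tau\tag{5.2}$$

at $\Phi(c,b)$. After a cutoff in $b$ this function belongs to $\mathcal F$. So the length of (5.2) does not depend on $c$, and neither does

$$\frac{(\xi\cdot ab)^2}{(1-\theta\cdot b)^2}.$$

This expression is not identically zero, since $L$ is not flat. Its quadratic part in $b$ determines $a$ up to sign, and the full expression then determines $\theta$.

By continuity of (5.2), the sign of $a$ is constant on each component. Reversing the direction of a component changes this sign and preserves $\theta$. We may thus arrange that all components solve (5.1) with the same constant coefficients. Uniqueness for this system gives the required isometry. ∎

**Lemma 5.5 (Flat leaves are round).** *Let $L$ be regular and flat. If $p=1$, its components are round circles. If $p=k=2$, each component is a round two-sphere or a product of two circles.*

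*Proof.* Fix a component $\Sigma$. At a point $c$ where the frame is differentiable, the derivative of $\Phi(\cdot,b)$ is $I-S_b(c)$. Here $S_b(c)$ is the shape operator of $\sum_i b_i\nu_i$, acting on $T_c\Sigma$.

Let $g\in\mathcal F$. If $I-S_b(c)$ is invertible, differentiating $g\circ\Phi=\bar g$ gives

$$\nabla g(\Phi(c,b))=\sum_i\partial_i\bar g(b)\,\nu_i(c).\tag{5.3}$$

By continuity, (5.3) holds for all $(c,b)$.

Call $b$ *good* if the vectors $\nabla\bar g(b)$, $g\in\mathcal F$, span $\mathbb R^k$. Good points are dense. Indeed, for any nonempty open $B'\subset\mathbb R^k$, the map $\Phi$ has an invertible derivative at some point of $\Sigma\times B'$. By degree theory, $\Phi(\Sigma\times B')$ has interior and so contains a regular point. By (5.3), the corresponding $b\in B'$ is good.

For good $b$, choose $g_i\in\mathcal F$ with $\nabla g_i(\Phi(c,b))=\nu_i(c)$ for all $c$. Then $x\mapsto x-\sum_i b_i\nabla g_i(x)$ is a locally Lipschitz left inverse of $\Phi(\cdot,b)$. Hence $\Phi(\cdot,b)$ is a bi-Lipschitz embedding of $\Sigma$ into a $p$-dimensional level manifold of $(g_1,\dots,g_k)$. Orient both manifolds by their normal frames. The local degree of the embedding is constant, so

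$$\det(I-S_b(c))\ \text{ has the same sign for almost all }c\in\Sigma .\tag{5.4}$$

We apply (5.4) to a countable dense set of good $b$.

If $p=1$, the determinant is $1-\theta(c)\cdot b$. So $\theta$ is almost everywhere constant on $\Sigma$. The closed curve $\Sigma$ then solves (5.1) with constant $\theta$ and $a=0$, and is a circle.

If $p=k=2$, then $\Sigma$ is a surface in a three-sphere of radius $R$. Take $\nu_1=c/R$, and let $s_1\le s_2$ be the principal curvatures for $\nu_2$. For $b_2\ne0$, the determinant is negative exactly when $(1+b_1/R)/b_2\in(s_1,s_2)$. So this open interval is almost everywhere the same.

If the interval is nonempty, both curvatures are constant. If it is empty, then $d\nu_2=-s\,dc$ for a bounded function $s$. Write $\Sigma$ locally as a graph over a coordinate plane. The corresponding two components of $\nu_2$ satisfy $\partial_j\nu_2^i=-s\,\delta_{ij}$. Commuting distributional derivatives gives $\nabla s=0$.

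In both cases the principal curvatures are constant. Elliptic regularity for the mean curvature equation makes $\Sigma$ smooth. By Cartan's classification [22], a closed connected surface in the three-sphere with constant principal curvatures is a round sphere or a product of two circles. ∎

It remains to compare components in different copies. In one case, the reflecting boundary condition has to be used again.

**Lemma 5.6 (Matching flat leaves).** *In the situation of Lemma 5.5, either $L$ is matched, or $p=2$ and $1_{\mathbf M}$ is almost everywhere a function of $|x|$ in a neighbourhood of $L$.*

*Proof.* Each component is a product of round spheres $S^{m_j}$. Let $\theta_j\in\mathbb R^k\setminus\{0\}$ be the curvature vector of the $j$th factor, expressed in the frame. These vectors are constant and mutually orthogonal.

After a constant rotation, the frame consists of the inward radial fields of the factors and of constant vectors. So the list $(m_j,\theta_j)$ determines the framed component up to isometry.

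Over such a component, Lemma 3.2 applies to $\hat V$ on $W$ with

$$J=\prod_j(1-\theta_j\cdot b)^{m_j},\qquad Q_b=\sum_j\frac{|\theta_j|^2}{(1-\theta_j\cdot b)^2}\Big(\Delta_{S^{m_j}}-\frac{m_j(m_j-2)}4\Big),$$

where $\Delta_{S^m}$ is the Laplacian of the unit sphere. Applied to all of $W$, the lemma gives a self-adjoint operator $v$ on $L^2(L)$. It is nonzero, because points of $L$ have links.

Hence there are components $\Sigma_1\subset E_1$ and $\Sigma_2\subset E_2$, and products of spherical harmonics $e_1,e_2$ on them, with $\langle ve_1,e_2\rangle\ne0$. The functions $e_1$ and $e_2$ must have the same eigenvalue for every $Q_b$. This eigenvalue has the form

$$\sum_j\frac{\alpha_j|\theta_j|^2}{(1-\theta_j\cdot b)^2},$$

where $\alpha_j=\frac14-n^2\ne0$ for a circle and $\alpha_j=-\ell(\ell+1)$ for a two-sphere. The poles of this rational function identify the $\theta_j$ with $\alpha_j\ne0$. So $L$ is matched, unless $\Sigma_1,\Sigma_2$ are two-spheres with different curvature vectors and $e_1,e_2$ are constants.

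In that case, let $r_i(b)=J^{1/2}$ over $\Sigma_i$. The functions $r_1,r_2$ are affine and distinct, equal $1$ at $0$, and vanish at $b_0$. Consequently $r_2\nabla r_1-r_1\nabla r_2$ is a nonzero multiple of the rotation field about $b_0$.

Put $D=\{b\in B:\Phi(c,b)\in\mathbf M\}$, which does not depend on $c$. For $\varphi,\psi\in C_c^\infty(B)$, let $F=\varphi/r_1$ over $\Sigma_1$ and $G=\psi/r_2$ over $\Sigma_2$, both extended by zero. Since $V$ commutes with $\sqrt{-\Delta_N}$ and is the restriction of $\hat V$,

$$\int_{\mathbf M}\nabla\hat VF\cdot\nabla G=\int_{\mathbf M}\nabla F\cdot\nabla\hat VG .$$

Dividing by $\langle v1_{\Sigma_1},1_{\Sigma_2}\rangle\neq0$, this reads

$$\int_Dr_2^2\,\nabla\frac\varphi{r_2}\cdot\nabla\frac\psi{r_2}\,db=\int_Dr_1^2\,\nabla\frac\varphi{r_1}\cdot\nabla\frac\psi{r_1}\,db .$$

Choose $\varphi=r_1$ near the support of $\psi$. The right side vanishes, and we obtain

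$$\int_D(r_2\nabla r_1-r_1\nabla r_2)\cdot\nabla\frac\psi{r_2}\,db=0\qquad\text{for all }\psi\in C_c^\infty(B).$$

Thus, for $B$ small, $1_D$ is almost everywhere a function of $|b-b_0|=|x|$. ∎

## 6. Main theorems for domain recovery

### 6.1. Cubical witnesses

**Theorem 6.1 (Recovery from one cube).** *Let $d\ge2$ and $A=[-\varepsilon,\varepsilon]^d$. Admissible domains satisfy $\Pi_{M_1}=\Pi_{M_2}$ if and only if $M_2=\phi(M_1)$ for a symmetry $\phi$ of $A$.*

*Proof.* Sufficiency is clear. Suppose that the laws agree. By the proof of Proposition 3.3, $\hat V$ commutes with $1_{sA}$ for small $s$, and by dilation for all $s>0$. Hence $\max_i|x_i|$ is invariant. By Lemma 3.5(2), so are the functions

$$\operatorname{dist}(x,sA)^2=\sum_i(|x_i|-s)_+^2,\qquad s>0 .$$

They determine the multiset $\{|x_1|,\dots,|x_d|\}$. All leaves are therefore finite, and $p=0$. Lemma 5.3 gives an orthogonal $\phi$ that carries $M_1$ onto $M_2$ and preserves $\max_i|x_i|$. ∎

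### 6.2. Round witnesses

**Theorem 6.2 (Recovery from one ball).** *Let $2\le d\le4$ and $A=\overline B(0,\varepsilon)$. Admissible domains satisfy $\Pi_{M_1}=\Pi_{M_2}$ if and only if $M_2=\phi(M_1)$ for some $\phi\in O(d)$.*

*Proof.* Suppose that the laws agree. If the normal to $\partial M_1$ is almost everywhere radial, all rotation fields annihilate $1_{M_1}$, so $M_1$ is rotation invariant. Every point is linked to a point of the same norm, and $\mathbf M$ is invariant. Hence $M_2=M_1$.

Otherwise, the points of $\partial M_1$ with a tangent plane and a non-radial normal form a set of positive surface measure. Choose $q$ in this set so that every neighbourhood of $q$ meets it in positive measure.

The truncated signed distance to $\partial\mathbf M$ is invariant. It is differentiable at $q$, with non-radial gradient. By (2.3), some member of $\mathcal F$ also has non-radial gradient at $q$. So the rank at $q$ is at least $2$, and $p\le d-2\le2$.

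If $p\le1$, every regular leaf is matched by Lemmas 5.3, 5.4 and 5.6. If $p=2$, then $k=2$, so the leaf through $q$ is regular and flat. The choice of $q$ excludes the second alternative of Lemma 5.6, so this leaf is matched. Lemma 5.3 concludes the proof. ∎

**Theorem 6.3 (Generic domains in every dimension).** *Let $d\ge2$ and $A=\overline B(0,\varepsilon)$. Suppose that $\partial M_1$ has a unique point $q$ nearest to the origin, is smooth near $q$, and has $d-1$ distinct principal curvatures there. Then every admissible $M_2$ with $\Pi_{M_2}=\Pi_{M_1}$ is an orthogonal image of $M_1$.*

*Proof.* Since $|x|$ and the distance to $\partial\mathbf M$ are invariant, the leaf of $q$ meets $E_1$ only in $q$. Therefore $|x-q|$ is constant on the part of each leaf in $E_1$.

Write $x-q=y+zq/|q|$ with $y\perp q$. On a small ball about $q$, the functions $z$, $|y|^2$ and the signed distance $\rho$ (positive inside) are smooth and constant on leaves.

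If $f$ has these two properties, then $\sup_{B(x,r)}f$ is constant on leaves for small $r$, by equidistance. Letting $r\downarrow0$, so is $|\nabla f|$. By polarization, the class of such functions is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$.

Let $S$ be the shape operator at $q$, with eigenvalues $s_i$. Put $f_0=|y|^2$, $f_1=\rho+z$, and $f_{j+1}=\nabla f_1\cdot\nabla f_j$ for $j\ge1$. By induction,

$$f_j=c_j\langle S^jy,y\rangle+O(|x-q|^3),\qquad c_j\ne0 .$$

In an eigenbasis of $S$, the leading term of the Jacobian of $(z,f_0,\dots,f_{d-2})$ is a nonzero multiple of $\prod_iy_i\prod_{i<j}(s_i-s_j)$. So the leaves are discrete in some nonempty open set. Since regular points are dense, $p=0$, and Lemma 5.3 applies. ∎

## 7. Limits of recovery from a round witness

Theorem 6.2 cannot be extended to all dimensions.

**Theorem 7.1 (Indistinguishable homotopy types).** *Let $d\ge16$ and $A=\overline B(0,\varepsilon)$. There are smooth admissible domains $M_+$ and $M_-$ that are not homotopy equivalent and satisfy $\Pi_{M_+}=\Pi_{M_-}$ for every $h>0$.*

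*Proof.* By scaling, assume $\varepsilon=1/2$.

*Construction.* Write $\mathbb R^d=\mathbb H^2\times\mathbb H^2\times\mathbb R^{d-16}$, with points $(x,y,z)$. Let

$$H(x)=\big(|x_1|^2-|x_2|^2,\ 2x_1\bar x_2\big)\in\mathbb R^5$$

be the quaternionic Hopf map. Its components are the quadratic forms of five traceless, anticommuting symmetric involutions. Put

$$R=|x|^2+|y|^2,\qquad m=H(x)\pm H(y),\qquad \pi_\pm=(R,m,z).$$

For both signs,

$$\Delta R=32,\quad\Delta m_i=0,\quad|\nabla R|^2=4R,\quad\nabla R\cdot\nabla m_i=4m_i,\quad\nabla m_i\cdot\nabla m_j=4R\,\delta_{ij}.\tag{7.1}$$

In particular, $(1,0,0)$ is a regular value of the proper maps $\pi_\pm$. Let $N_\pm$ be its preimages, let $B$ be a small open ball about it, and define

$$M_\pm=\overline B(0,2)\setminus\pi_\pm^{-1}(B).$$

These are smooth domains, and they are connected because $N_\pm$ has codimension at least $6$. They are the preimages under $\pi_\pm$ of the same set, and so are the two copies of $A$.

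*Topology.* On $N_\pm$ we have $|x|=|y|=2^{-1/2}$. The equation $H(y)=H(x)$ says that $y=xu$ for a unit quaternion $u$. The equation $H(y)=-H(x)$ says that $x$ and $y$ are quaternionically orthogonal. Hence

$$N_-\cong S^7\times S^3,\qquad N_+\cong Sp(2).$$

The Steenrod power $\mathcal P^1:H^3\to H^7$, with coefficients in $\mathbb F_3$, is zero for the first space and nonzero for the second [23]. So their stable homotopy types differ, also after adding a disjoint point.

Now $M_\pm\simeq S^d\setminus(N_\pm\cup\{\infty\})$. By Spanier–Whitehead duality [24], the homotopy type of the complement of a finite subcomplex of $S^d$ determines the stable type of the subcomplex. Hence $M_+\not\simeq M_-$.

*Equality of the laws.* Let $\mathcal Q_\pm$ be the algebra of polynomials in $\pi_\pm$, and let $\gamma$ be standard Gaussian measure. By (7.1), $\Delta$ acts on the two algebras by the same formula. Since $\int F\,d\gamma=(e^{\Delta/2}F)(0)$ for polynomials, $\pi_+$ and $\pi_-$ have the same Gaussian moments.

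These maps have exponential moments. So their laws agree, and $\mathcal Q_\pm$ is dense among the functions of $\pi_\pm$ in $L^2(\gamma)$. The Gaussian density is a function of $\pi_\pm$, so the images of Lebesgue measure agree too.

Thus $g\circ\pi_+\mapsto g\circ\pi_-$ is a unitary map between the subspaces $\mathcal B_\pm\subset L^2(M_\pm)$ of functions of $\pi_\pm$. It preserves $1$ and intertwines $1_A$. By (7.1), it preserves the Dirichlet integral on $\mathcal Q_\pm$.

We next check that $\mathcal B_\pm$ reduces $\Delta_N$, dropping the sign from the notation. Let $\mathsf E$ be conditional expectation given $\pi$. The algebra $\mathcal Q$ is stable under $\mathcal L=\Delta-\mathcal X$, where $\mathcal X$ is the Euler field. It is therefore the direct sum of its intersections with the finite-dimensional Hermite eigenspaces of $\mathcal L$. Hence $\mathsf E$ maps polynomials into $\mathcal Q$ and commutes with $\mathcal L$ on them.

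The identity $2\nabla F\cdot\nabla G=\mathcal L(FG)-F\mathcal LG-G\mathcal LF$ now gives

$$\mathsf E(\nabla F\cdot\nabla G)=\nabla\mathsf EF\cdot\nabla G\qquad(F\text{ a polynomial},\ G\in\mathcal Q).$$

Integrate over $M$, and use the density of polynomials in $H^1(M)$. It follows that $\mathsf E$ is the orthogonal projection onto the closure of $\mathcal Q$ in $H^1(M)$, as well as in $L^2(M)$. So $\mathcal B$ reduces $\Delta_N$, and $\mathcal Q$ is a form core for the reduced operator.

Our unitary map therefore intertwines the reduced Neumann Laplacians. It intertwines $K$ as well, because $K$ is the strong limit of $e^{h(\Delta_N/2-n1_A)}$ by the Feynman–Kac formula. Equation (2.1) gives $\Pi_{M_+}=\Pi_{M_-}$. ∎

*Remark.* These two domains have the same homology groups, by Alexander duality. We do not know whether a round witness determines homology in every dimension.

*Remark.* Some assumption on the boundary is necessary even in the plane. A radial slit in a disc centred at the witness does not affect the law of $|X|$, so a round witness cannot detect it. Lemma 4.2 fails there because a slit has no exterior side.

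## 8. Finite-observation consequences

Fix $\tau,D>0$. Let $\mathcal M$ be the class of admissible $M\subset\overline B(0,D)$ such that $\operatorname{dist}(A,\partial M)\ge\tau$ and every boundary point is touched by an interior and an exterior ball of radius $\tau$.

**Corollary 8.1 (Uniform recovery from finitely many bits).** *Let $A$ be a cube, or let $A$ be a ball and $d\le4$. For every $\eta>0$ there are $c,C>0$ and estimators $\hat M_n=\hat M_n(Y_1,\dots,Y_n)$ with the following property. For every $M\in\mathcal M$ and every starting point, with probability at least $1-Ce^{-cn}$, the domain $\hat M_n$ is homeomorphic to $M$ and is at Hausdorff distance less than $\eta$ from an orthogonal image of $M$.*

*Proof.* The uniform ball condition makes $\mathcal M$ compact for $C^1$ convergence of boundaries [25]. If $M_j\to M$ in this sense, then for large $j$ there are homeomorphisms $M\to M_j$, equal to the identity near $A$, whose bi-Lipschitz constants tend to $1$.

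In particular, the homeomorphism type is locally constant on $\mathcal M$. The pulled-back measures and Dirichlet forms have uniformly convergent coefficients. So $P$ and $K$ converge, and every $\Pi_M(w)$ is continuous in $M$. The Poincaré and Sobolev constants are uniformly bounded, so the chains $(X_{nh},Y_n)$ have uniformly bounded mixing times.

Call a pair $(M,M')$ *close* if the domains are homeomorphic and $M'$ is at Hausdorff distance less than $\eta$ from an orthogonal image of $M$. Close pairs form an open subset of $\mathcal M^2$. By Theorems 6.1 and 6.2, it contains every pair with equal laws. By compactness, there are a finite set of words $\mathcal W$ and $\beta>0$ such that

$$\max_{w\in\mathcal W}|\Pi_M(w)-\Pi_{M'}(w)|\le3\beta\quad\Longrightarrow\quad(M,M')\text{ is close}.$$

Choose a finite subset of $\mathcal M$ that is $\beta$-dense for this pseudometric. Let $\hat M_n$ be its member nearest to the empirical frequencies of the words in $\mathcal W$. If these frequencies are within $\beta$ of their limits, then $(M,\hat M_n)$ is close. The bounded-differences inequality for uniformly mixing Markov chains [26] bounds the probability of the complementary event by $Ce^{-cn}$. ∎

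In particular, all homology groups of $M$ are recovered exactly, with probability $1-\delta$, after observing the one witness for a time $O(\log(1/\delta))$ as $\delta\downarrow0$.

## References

1. T. Guillaume, *Spectral-capacitary bounds for homological recovery from reflected Brownian trajectories*, arXiv:2606.23025.
2. A. Cholaquidis, R. Fraiman, G. Lugosi, B. Pateiro-López, *Set estimation from reflected Brownian motion*, J. R. Stat. Soc. B 78 (2016).
3. I. Benjamini, G. Kozma, L. Lovász, D. Romik, G. Tardos, *Waiting for a bat to fly by (in polynomial time)*, Combin. Probab. Comput. 15 (2006).
4. C. Gordon, D. Webb, S. Wolpert, *Isospectral plane domains and surfaces via Riemannian orbifolds*, Invent. Math. 110 (1992).
5. P. Buser, J. Conway, P. Doyle, K.-D. Semmler, *Some planar isospectral domains*, Int. Math. Res. Not. (1994).
6. C. A. Kratz, J. J. Langford, *Exit times for Brownian motion and location detection*, arXiv:2609.00209.
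7. T. Helin, M. Lassas, L. Oksanen, T. Saksala, *Correlation based passive imaging with a white noise source*, J. Math. Pures Appl. 116 (2018).
8. M. I. Belishev, *A unitary invariant of semi-bounded operator in reconstruction of manifolds*, arXiv:1208.3084.
9. W. Arendt, *Does diffusion determine the body?*, J. Reine Angew. Math. 550 (2002).
10. W. Arendt, A. F. M. ter Elst, J. B. Kennedy, *Analytical aspects of isospectral drums*, arXiv:1305.1775.
11. A. Heller, *On stochastic processes derived from Markov chains*, Ann. Math. Statist. 36 (1965).
12. V. Kapovitch, A. Lytchak, *The structure of submetries*, Geom. Topol. 26 (2022).
13. D. Gromoll, K. Grove, *One-dimensional metric foliations in constant curvature spaces*, in Differential Geometry and Complex Analysis, Springer, 1985.
14. M. Alexandrino, M. Radeschi, *Isometries between leaf spaces*, Geom. Dedicata 174 (2015).
15. D. Ferus, H. Karcher, H.-F. Münzner, *Cliffordalgebren und neue isoparametrische Hyperflächen*, Math. Z. 177 (1981).
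16. M. Radeschi, *Clifford algebras and new singular Riemannian foliations in spheres*, Geom. Funct. Anal. 24 (2014).
17. A. Lytchak, M. Radeschi, *Algebraic nature of singular Riemannian foliations in spheres*, J. Reine Angew. Math. 744 (2018).
18. R. Bass, P. Hsu, *Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains*, Ann. Probab. 19 (1991).
19. M. Fukushima, Y. Oshima, M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.
20. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
21. J.-M. Lasry, P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986).
22. T. Cecil, P. Ryan, *Geometry of Hypersurfaces*, Springer, 2015.
23. A. Borel, J.-P. Serre, *Groupes de Lie et puissances réduites de Steenrod*, Amer. J. Math. 75 (1953).
24. E. Spanier, J. H. C. Whitehead, *Duality in homotopy theory*, Mathematika 2 (1955).
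25. J. Dalphin, *Uniform ball property and existence of optimal shapes for a wide class of geometric functionals*, Interfaces Free Bound. 20 (2018).
26. D. Paulin, *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab. 20 (2015).
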